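\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\bI}{{\bf I}}
\newcommand{\MI}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Exact Limits of Efficiency in Stochastic Approximation with Changing Regression Functions}
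\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the search for a common root of unknown regression functions which may change at every step, each function being measured once, with an error. We determine all the asymptotic covariances that a sequential procedure can guarantee. A covariance, viewed as a function of the sequence of slopes at the root, can be guaranteed if and only if it is matched by the best member of a fixed list of $e^{o(n)}$ weightings of the $n$ observations. Every such list is matched by an asymptotically linear procedure with moving truncations, which needs no derivatives, no convergence of the slopes and no monotonicity. The converse holds for all procedures and for every individual sequence of slopes. As a consequence, ignorance of the slopes costs nothing exactly on classes of sublinear metric entropy. For stationary ergodic slopes, the efficiency bound is determined by their conditional expectation given the Pinsker $\sigma$-algebra.
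\end{abstract}

\section{Introduction}

In stochastic approximation (SA), an unknown function $R$ is measured with errors at sequentially chosen points in order to locate its root $z^0$ (Robbins and Monro (1951)). For a fixed function with a non-degenerate root, the theory of efficiency is classical. If $B=-R'(z^0)$ and the errors have unit covariance, then the asymptotic covariance $(B^TB)^{-1}$ can be attained without knowing $B$. One can either estimate $B$ (Venter (1967), Lai and Robbins (1979), Wei (1987)) or average the iterates (Ruppert (1988), Polyak and Juditsky (1992)). For Gaussian errors this is optimal in the local minimax sense (see Fabian (1983)).

Sharia (2014) and Sharia and Zhong (2016) let the function change with time. At step $t$ one chooses a design point $X_t\in\mathbb R^m$ and observes
\begin{equation}\label{model}
Y_t=R_t(X_t)+\ve_t(X_t),\qquad\mbox{where } R_t(z^0)=0\mbox{ for all }t.
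\end{equation}
We call the matrices $B_t=-R_t'(z^0)$ the {\em slopes}. Sharia and Zhong (2016) give conditions under which a truncated SA procedure is asymptotically linear. From these conditions they infer, heuristically, that the optimal step-size is $(B_1+\dots+B_t)^{-1}$, which leads to
\begin{equation}\label{SZ}
Z_n-z^0=\Big(\sum_{t=1}^nB_t\Big)^{-1}\sum_{t=1}^n\ve_t(z^0)+o_P(n^{-1/2}).
\end{equation}
This step-size is available when the derivatives can be computed, as in parametric estimation. In the situation of Robbins and Monro they cannot, and there is now a new unknown slope for every observation. Two questions arise. Can \eqref{SZ} still be achieved? Is it optimal, and if not, what is?

We answer both questions. Giving the observations matrix weights $w=(w_1,\dots,w_n)$ leads to the covariance
\begin{equation}\label{V}
V_n(w,B)=n\Big(\sum_{t=1}^nw_t^TB_t\Big)^{-1}\Big(\sum_{t=1}^nw_t^Tw_t\Big)\Big(\sum_{t=1}^nB_t^Tw_t\Big)^{-1}.
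\end{equation}
Equal weights correspond to \eqref{SZ}, and the best weights are the unknown $w_t=B_t$ (see, e.g., Heyde (1997)). Our main result, Theorem \ref{Char}, says that {\em what a procedure can do is exactly to match the best weighting in a list of $e^{o(n)}$ weightings fixed in advance}. It has two parts. Theorem \ref{AL} provides an asymptotically linear procedure which matches any such list. Its simplest version gives \eqref{SZ} without derivatives, even when the functions react to the past of the procedure. Theorem \ref{LB} extracts a list from an arbitrary procedure.

It follows that \eqref{SZ} gives the best guarantee which does not depend on the order of the slopes, but that it is not optimal otherwise. For example, one can do as well as if all the slopes were known whenever their total variation is $o(n)$. For stationary ergodic slopes, the information bound is
$$
J=E\big\{E(B_0\mid\Pi)^T\,E(B_0\mid\Pi)\big\},
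$$
where $\Pi$ is the Pinsker $\sigma$-algebra, that is, the largest factor of zero entropy.

Recent work on efficiency in SA covers constraints (Duchi and Ruan (2021)), non-regular roots (Yu, Banerjee and Ritov (2025)) and changing preconditioners (An and Huo (2026)), in each case for a fixed function. Work on changing functions mostly concerns rates of tracking or regret (e.g., Belitser and Serra (2013), Besbes, Gur and Zeevi (2015)). Closest in spirit to our converse is the theory of incidental nuisance parameters. There, bounds are obtained for permutation invariant estimators or for i.i.d.\ nuisance parameters (Bickel and Klaassen (1986), Strasser (1996)), and superefficiency is known to occur (Pfanzagl (1993)). We know of no earlier description of all attainable covariances in \eqref{model}.

Several tools are borrowed. Truncation around an auxiliary estimator is as in Sharia and Zhong (2016), and restarts are as in Chen and Zhu (1986). Kernel estimation of derivatives from random design points is as in Polyak and Tsybakov (1990). The weights are learned by exponential weighting combined with the condition of Blackwell (1956); see Cesa-Bianchi and Lugosi (2006). In the converse, the treatment of an inner product given a short transcript is inspired by lower bounds for the gap Hamming problem (Chakrabarti and Regev (2012), Vidick (2012)), and the list is built by greedy covering (Lov\'asz (1975)).

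Section 2 contains the main results and Section 3 applies them to special models. Standard inequalities and two technical proofs are given in the Appendix.

\section{Main results}

\subsection{Notation and preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\bI$ for the identity matrix, and $\preceq$ for the usual order on symmetric matrices. The closed ball with centre $x$ and radius $r$ is $S(x,r)$, and $\Phi_U$ is the projection onto a closed convex set $U$. The root lies in $S(0,1)$ and the design points lie in $D=S(0,2)$. The dimension $m$ and a constant $K\ge1$ are fixed and known.

For sequences $v,w$ of vectors or matrices with $m$ rows, put
$$
\ip vw_n=\frac1n\sum_{t=1}^nv_t^Tw_t,\qquad \|v\|_n^2=\tr\ip vv_n .
$$
Let $P_\Lambda$ be the orthogonal projection onto a subspace $\Lambda\subset(\mathbb R^m)^n$, and $P_w$ the projection onto the span of the columns of $w$. For a sequence $B$ of $m\times m$ matrices and $u\in\mathbb R^m$, write $Bu=(B_tu)_{t\le n}$ and define a symmetric matrix $G_n(w,B)$ by
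$$
u^TG_n(w,B)u=\|P_wBu\|_n^2 .
$$
For $m\times m$ weights, $G_n(w,B)$ is invertible exactly when $\ip wB_n$ is, and then its inverse is the matrix $V_n(w,B)$ in \eqref{V}. We shall often use the following consequence of Pythagoras' theorem:
\begin{equation}\label{pyth}
\|P_vb\|_n^2\ \ge\ \|b\|_n^2-\|b-v\|_n^2\ =\ \|P_\Lambda b\|_n^2-\|P_\Lambda b-v\|_n^2\qquad(v\in\Lambda).
\end{equation}
Taking $b=Bu$ and $v=wu$ gives
\begin{equation}\label{GJ}
\ip wB_n+\ip Bw_n-\ip ww_n\ \preceq\ G_n(w,B)\ \preceq\ \ip BB_n .
\end{equation}
A {\bf list} $\cW_n$ is a finite set of non-random sequences of $n$ matrices of size $m\times m$. Lists are {\bf subexponential} if $\log\#\cW_n=o(n)$.

Let $(\cf_t)$ be a filtration and $E_t=E(\cdot\mid\cf_t)$. An {\bf environment} consists of a non-random root $z^0$ and jointly measurable random fields $R_t(z)$ and $\ve_t(z)$, which are $\cf_{t-1}$- and $\cf_t$-measurable respectively. Let $\mu,t_0,K_1$ be positive constants and let $\omega$ be a bounded non-decreasing function with $\omega(0+)=0$. The corresponding {\bf regular class} consists of the environments such that, for all $z,z'\in D$:
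\begin{description}
\item[(R1)] $R_t(z^0)=0$ and $|R_t(z)-R_t(z')|\le K|z-z'|$;
\item[(R2)] there are predictable matrices $B_t$ with $|B_t|\le K$ and
$$|R_t(z)+B_t(z-z^0)|\le\omega(|z-z^0|)\,|z-z^0|;$$
\item[(R3)] $\big|t^{-1}\sum_{s\le t}R_s(z)\big|\ge\mu|z-z^0|$ for $t\ge t_0$;
\item[(R4)] $E_{t-1}\ve_t(z)=0$, \ $E_{t-1}|\ve_t(z)|^4\le K_1$ \ and \ $E_{t-1}|\ve_t(z)-\ve_t(z^0)|^2\le\omega(|z-z^0|)$.
\end{description}
Only the time average has to identify the root. Individual functions may vanish or point away from $z^0$. Conditions (R2) and (R3) imply that $\bar B_t=t^{-1}\sum_{s\le t}B_s$ satisfies
\begin{equation}\label{mu}
|\bar B_tu|\ge\mu|u|\qquad(u\in\mathbb R^m,\ t\ge t_0).
\end{equation}

An environment is {\bf oblivious} if the $R_t$ are non-random, the fields $\ve_t(\cdot)$ are independent, and $\ve_t(z^0)$ has covariance $\bI$. (Any known non-singular covariance reduces to this case by a linear transformation of $Y_t$.) It is {\bf linear Gaussian} if moreover $R_t(z)=B_t(z^0-z)$ and the errors are state free and $N(0,\bI)$.

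A {\bf procedure} chooses $X_t\in D$ as a measurable function of $Y_1,\dots,Y_{t-1}$ and of a random seed $\rho$, and returns an estimator $Z_n$ which is a function of $(\rho,Y_1,\dots,Y_n)$. These functions may depend on $n$, although those constructed below do not. We put
$$
\Delta_n=Z_n-z^0,\qquad \Risk_n=nE\,\Delta_n\Delta_n^T .
$$

\noindent{\bf\em Convention.}

\noindent$\bullet$ {\em Conditional expectations are taken with respect to regular conditional distributions, so that predictable arguments may be substituted in (R4).}

\noindent$\bullet$ {\em The random numbers drawn by a procedure at step $t$ are $\cf_t$-measurable and independent of $\sigma(\cf_{t-1},\ve_t(\cdot))$. In an oblivious environment the whole seed is independent of the errors.}

\noindent$\bullet$ {\em In statements about a regular class, the positive constants $c,C$ and the bounds implied by $o(\cdot)$ are non-random and uniform over the class.}

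\subsection{The procedure and notes on convergence}\label{Proc}

Fix subexponential lists $\cW_n$. We may assume that each contains the constant sequence $\bI$.

\smallskip\noindent{\em Tuning.}
For each $w\in\cW_n$, take a $1/n$-net of the ball $\{\|v\|_n\le K\}$ in the span of the columns of $w$. Project each term $v_t$ of each point of the net onto $S(0,K)$, and set $v_t=0$ for $t>n$. Let $\cV_n$ be the set of pairs $e=(u,v)$, where $v$ is one of these sequences and $u$ belongs to a $1/n$-net of the unit sphere of $\mathbb R^m$. The nets can be taken of polynomial size, so that
$$
\ell_n:=\log\big(n(n+1)\#\cV_n\big)=o(n).
$$
The formula $q_0(e)=\exp(-\ell_n)$, $e\in\cV_n$, defines a probability on the disjoint union of the $\cV_n$.

Choose integers $2\le t_1<t_2<\cdots$ such that $t_{k+1}\ge t_k^2$ and $\ell_t/t\le(k+2)^{-2m-10}$ for all $t\ge t_k$. Put
$$
N_t=2+\#\{k\ge1:t_k\le t\},\qquad \lambda_t=N_t^{-2m-9},\qquad r_t=N_t^{-1/2}.
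$$
Since $N_t\le N_s+1$ for $\sqrt t\le s\le t$, we have
\begin{equation}\label{tune}
N_t\uparrow\infty,\qquad N_t=O(\log\log t),\qquad \frac1t\sum_{s\le t}\frac1{N_s}\le\frac C{N_t},\qquad \ell_t=o(t\lambda_t).
\end{equation}

\smallskip\noindent{\em Probes.}
Start from $Z_0=\tilde Z_0=0$. At step $t$ draw, independently, $\eta_t\in\{0,1\}$ with $P(\eta_t=1)=1/N_t$, and $\zeta_t$ uniformly from $D$. If $\eta_t=0$, take $X_t=Z_{t-1}$. If $\eta_t=1$, take $X_t=\zeta_t$ and call the step a probe. Let $\kappa$ be a $C^1$ probability density supported in $S(0,1)$, let $\kappa_t(x)=N_t^m\kappa(N_tx)$, and put
$$
\hat R_t(z)=\eta_tN_t\,{\rm vol}(D)\,\kappa_t(\zeta_t-z)\,\Phi_{S(0,N_t^2)}(Y_t),\qquad \hat B_t=-\hat R_t'(\tilde Z_{t-1}).
$$
The auxiliary estimator $\tilde Z_t$ is the lexicographically first minimizer of $|\sum_{s\le t}\hat R_s(z)|$ over $S(0,1)$.

\smallskip\noindent{\em Weights.}
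For $e=(u,v)$ and a matrix $A$, let
$$
g_s(e,A)=|Au-W_su|^2-|Au-v_s|^2 .
$$
Define recursively the probabilities $q_t$ and the predictable matrices $W_t$ by
\begin{equation}\label{W}
q_t(e)\propto q_0(e)\exp\Big(\lambda_t\sum_{s<t}g_s(e,\hat B_s)\Big),\qquad
W_t=\mathop{\rm argmin}_{|W|\le K}\sum_{e=(u,v)}q_t(e)\,|Wu-v_t|^2 .
\end{equation}
The minimizer is unique because the vectors $u$ span $\mathbb R^m$.

\smallskip\noindent{\em Recursion.}
Let $\gamma_t=(\sum_{s<t}W_s^T\hat B_s)^{-1}$, with $\gamma_t=0$ if the sum is singular. With the moving bounds $U_t=S(\tilde Z_{t-1},r_t)\subset D$, set
\begin{equation}\label{SA}
Z_t'=Z_{t-1}+(1-\eta_t)\gamma_tW_t^TY_t,\qquad
Z_t=\begin{cases}Z_t'&\mbox{if }Z_t'\in U_t,\\ \tilde Z_{t-1}&\mbox{otherwise.}\end{cases}
\end{equation}
We call this the {\bf weighted procedure}. The {\bf plain procedure} is obtained by taking $\cW_n=\{\bI\}$ and replacing \eqref{W} by $W_t=\bI$. Neither uses $\mu,t_0,K_1$ or $\omega$. In both cases put
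$$
\Gamma_t=\sum_{s\le t}W_s^TB_s .
$$

\begin{lemma}\label{Aux}
In any regular class, the following statements hold outside an event whose probability is $O(t^{-k})$ for every $k$, uniformly over the class:
\begin{description}
\item[(C1)] $|\tilde Z_{t-1}-z^0|\le C/N_t$;
\item[(C2)] $|\Gamma_t^{-1}|\le C/t$ and $|\Gamma_t\gamma_t-\bI|=o(1)$;
\item[(C3)] $G_t(w,B)\preceq(1+o(1))\,G_t(W,B)$ for all $w\in\cW_t$.
\end{description}
\end{lemma}
\pf See the Appendix.\epf

In particular, $Z_t\to z^0$ almost surely, by (C1) and the Borel--Cantelli lemma.

\subsection{Asymptotic linearity}

\begin{theorem}\label{AL}
Let $Z_t$ be the weighted or the plain procedure. The following hold uniformly over any regular class.

\smallskip\noindent{\bf 1.} $E|X_n-z^0|\to0$ and
\begin{equation}\label{lin}
\frac1nE\Big|\Gamma_n(Z_n-z^0)-\sum_{t=1}^nW_t^T\ve_t(z^0)\Big|^2\longrightarrow0 .
\end{equation}
In particular, the plain procedure satisfies \eqref{SZ}.

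\smallskip\noindent{\bf 2.} In oblivious environments,
$$
\Risk_n\preceq(1+o(1))\,V_n(w,B)
$$
simultaneously for all $w\in\cW_n$ for which $V_n(w,B)$ is defined.
\end{theorem}
\pf
Let $n_1=\lceil n^{1/4}\rceil$, and let $\Omega_t$ be the event that (C1)--(C3) hold at all times in $[n_1,t]$. Then $\Omega_t\in\cf_{t-1}$ and $P(\Omega_n^c)=O(n^{-2})$. Put
$$
Q_t=\Gamma_t\Delta_t,\qquad Q_t'=\Gamma_t(Z_t'-z^0),\qquad M_t=\sum_{s\le t}W_s^T\ve_s(z^0).
$$
Let $n$ be large and $n_1<t\le n$. By \eqref{SA}, $Q_t'=Q_{t-1}+a_t+d_t$, where
\begin{align*}
a_t&=W_t^TB_t\Delta_{t-1}+(1-N_t^{-1})\Gamma_t\gamma_tW_t^TR_t(Z_{t-1}),\\
d_t&=\Gamma_t\gamma_tW_t^T\big[(N_t^{-1}-\eta_t)R_t(Z_{t-1})+(1-\eta_t)\ve_t(Z_{t-1})\big].
\end{align*}
On $\Omega_t$ we have $|\Delta_{t-1}|\le r_{t-1}+C/N_{t-1}=o(1)$, and also $|\Delta_{t-1}|\le C|Q_{t-1}|/t$. Therefore (R2), (R4) and (C2) give, on $\Omega_t$,
\begin{equation}\label{ad}
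\begin{gathered}
|a_t|\le o(1)|Q_{t-1}|/t,\qquad E_{t-1}d_t=0,\\
E_{t-1}|d_t|^4\le C,\qquad E_{t-1}|d_t-W_t^T\ve_t(z^0)|^2=o(1).
\end{gathered}
\end{equation}
If $\Omega_t$ holds and a truncation occurs at time $t$, then $|Z_t'-z^0|\ge r_t/2$. Hence
\begin{equation}\label{reset}
|Q_t'|\ge c\,t\,r_t,\qquad\mbox{whereas}\qquad |Q_t|\le Ct/N_t=C\,t\,r_t^2 .
\end{equation}
So $|Q_t|\le|Q_t'|$ on $\Omega_t$, whether or not a truncation occurs.

For a predictable vector $x$, expansion of the fourth power gives, on $\Omega_t$,
$$
E_{t-1}|x+d_t|^4\le|x|^4+C(|x|^2+1)\le\Big(1+\frac1{4t}\Big)|x|^4+Ct .
$$
Take $x=Q_{t-1}+a_t$ and put $f_t=E|Q_t|^41_{\Omega_t}$. Then
$$
f_t\le E|Q_t'|^41_{\Omega_t}\le\Big(1+\frac1{2t}\Big)f_{t-1}+Ct,\qquad f_{n_1}\le Cn_1^4\le Cn .
$$
Since $\prod_{s<i\le t}(1+1/(2i))\le(t/s)^{1/2}$, we obtain $f_t\le C(n^{3/2}+t^2)$. With $n_2=\lceil n^{3/4}\rceil$, it follows that
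$$
f_t\le E|Q_t'|^41_{\Omega_t}\le Ct^2\qquad(n_2\le t\le n).
$$

Let $\Omega^*$ be the part of $\Omega_n$ on which no truncation occurs in $(n_2,n]$. By \eqref{reset} and Markov's inequality,
$$
P(\Omega_n\setminus\Omega^*)\le\sum_{n_2<t\le n}\frac{Ct^2}{(tr_t)^4}\le\frac{CN_n^2}{n_2}\longrightarrow0 .
$$
On $\Omega^*$,
$$
Q_n-M_n=Q_{n_2}1_{\Omega_{n_2}}-M_{n_2}+\sum_{n_2<t\le n}a_t1_{\Omega_t}+\sum_{n_2<t\le n}\big(d_t-W_t^T\ve_t(z^0)\big)1_{\Omega_t}.
$$
The last sum is a martingale. By \eqref{ad}, the $L^2$ norm of the right hand side is at most
$$
C\sqrt{n_2}+o(1)\sum_{t\le n}t^{-1/2}+o(\sqrt n)=o(\sqrt n).
$$
Also, $E|M_n|^4\le Cn^2$ and $E|Q_n|^4\le f_n+Cn^4P(\Omega_n^c)\le Cn^2$. By the Cauchy--Schwarz inequality, the complement of $\Omega^*$ contributes $o(n)$ to $E|Q_n-M_n|^2$. This proves \eqref{lin}. Together with (C2) it gives \eqref{SZ} for the plain procedure. Moreover, $E|X_n-z^0|\le3/N_n+E|\Delta_{n-1}|\to0$.

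For part 2, let $\mathcal A=\sigma(\eta_t,\zeta_t,\eta_tY_t:t\le n)$. The weights, the step-sizes and the auxiliary estimator use only the probes, and the slopes are non-random. So $W_1,\dots,W_n$, $\Gamma_n$ and $\Omega_n$ are $\mathcal A$-measurable. Given $\mathcal A$, the vectors $\ve_t(z^0)$ with $\eta_t=0$ are independent, with mean zero and covariance $\bI$. The terms of $M_n$ with $\eta_t=1$ have a sum of mean square $o(n)$. Hence, by \eqref{lin} and (C2), $\sqrt n\Delta_n$ differs by $o(1)$ in $L^2$ from
\begin{equation}\label{lead}
\sqrt n\,1_{\Omega_n}\Gamma_n^{-1}\sum_{t\le n}(1-\eta_t)W_t^T\ve_t(z^0).
\end{equation}
This vector is bounded in $L^2$. On $\Omega_n$ its conditional covariance given $\mathcal A$ is at most $V_n(W,B)$, which is at most $(1+o(1))V_n(w,B)$ by (C3). Thus $\Risk_n\preceq(1+o(1))V_n(w,B)+o(1)\bI$. The last term can be absorbed, since $V_n(w,B)\succeq K^{-2}\bI$ by \eqref{GJ}.\epf

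\begin{remark}{\rm
In oblivious environments, Lyapunov's theorem applied to \eqref{lead} conditionally on $\mathcal A$ shows that $V_n(W,B)^{-1/2}\sqrt n\Delta_n$ is asymptotically $N(0,\bI)$. By (C2), $V_n(W,B)$ can be replaced here by the observable matrix $n\gamma_n(\sum_{t\le n}W_t^TW_t)\gamma_n^T$.
}\end{remark}

\subsection{A lower bound for all procedures}

In this subsection the environment is linear Gaussian, with root $z$ and slopes $|B_t|\le K$. Suppose first that $B=(B_1,\dots,B_n)$ is drawn from a finitely supported distribution $\pi$ and is not revealed. For a given procedure and a unit vector $u$, let $i_u(z)$ be the Fisher information of $(\rho,Y_1,\dots,Y_n)$ about $z$ in the direction $u$. The following lemma shows that a single non-random weighting accounts for this information on a set of slopes which is not too small.

\begin{lemma}\label{Key}
For every $\theta\in(0,1)$ there are $\delta>0$ and $n_0$, depending only on $\theta$, $K$ and $m$, with the following property. If $n\ge n_0$, $|z|\le1$ and $n^{-1}\sum_{t\le n}E|X_t-z|\le\delta$, then there is a non-random $v\in(\mathbb R^m)^n$ such that
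$$
\pi\big\{B:\ \|P_vBu\|_n^2\ge i_u(z)/n-\theta\big\}\ge e^{-\theta n}.
$$
\end{lemma}
\pf
Regard $b=Bu$ and $\ve=(\ve_t)_{t\le n}$ as vectors in $\mathbb R^{mn}$, so that $|b|^2\le K^2n$. If $B$ were known, the score in the direction $u$ would be $b^T\ve$. Differentiating the finite mixture of likelihoods gives
\begin{equation}\label{score}
i_u(z)=E\big[E(b^T\ve\mid\rho,Y)^2\big],\qquad Y=(Y_t)_{t\le n}.
\end{equation}

{\em Step 1: a representation of the observations.}
Let $\tau=\delta^{1/4}\le1/2$ and $x_t=z-X_t$, so that $|x_t|\le3$. Let $j_t$ be the indicator of $\{|x_t|>\tau^2\}$. By Markov's inequality, $E\sum_tj_t\le\tau^2n$.

Take $m\times m$ matrices $\Xi_t^0,\Xi_t^1$ and vectors $\xi_t\in\mathbb R^m$ with standard normal entries, all independent of each other and of $(B,\rho)$. Form a faint and a sharp copy of each slope:
$$
A_t^0=B_t+\tau^{-1}\Xi_t^0,\qquad A_t^1=B_t+\tfrac13\Xi_t^1 .
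$$
Put $s_t=|x_t|/\tau\le\tau$ if $j_t=0$, and $s_t=|x_t|/3\le1$ if $j_t=1$. Generate the observations recursively by
$$
Y_t=A_t^{j_t}x_t+(1-s_t^2)^{1/2}\xi_t .
$$
Given $B$, $\rho$ and the past, $\ve_t=Y_t-B_tx_t$ is $N(0,\bI)$. So $(B,\rho,Y)$ has the required law. Under the same conditioning, $\ve_t-\xi_t$ has mean zero and covariance $[s_t^2+(1-(1-s_t^2)^{1/2})^2]\bI\preceq2s_t^2\bI$. Hence
\begin{equation}\label{close}
E(b^T\ve-b^T\xi)^2\le2K^2E\sum_ts_t^2\le4K^2\tau^2n .
\end{equation}

{\em Step 2: the transcript.}
Let $\cT=(A_t^0,\,j_t,\,j_tA_t^1)_{t\le n}$. Then $Y$ is a function of $(\rho,\xi,\cT)$, and $j_t$ is a function of $\rho$, $\xi$ and the terms of $\cT$ before time $t$. The conditional density of $\cT$ given $(B,\rho,\xi)$ is therefore $\chi(\rho,\xi,\cT)\varphi_B(\cT)$. Here $\chi$ is the indicator that every $j_t$ has its prescribed value, and $\varphi_B$ is the product of the Gaussian densities of all the $A_t^0$ and of those $A_t^1$ with $j_t=1$. By this factorization,
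\begin{equation}\label{ci}
B\mbox{ and }(\rho,\xi)\mbox{ are conditionally independent given }\cT .
\end{equation}
Write $\MI$ for mutual information. Since $B$ is independent of $(\rho,\xi)$, and $\chi\varphi_0$ is also a probability density (it corresponds to zero slopes),
\begin{equation}\label{IB}
\MI(B;\cT)\le\MI(B;\cT\mid\rho,\xi)\le E\log\frac{\varphi_B(\cT)}{\varphi_0(\cT)}
=\frac12E\sum_t(\tau^2+9j_t)|B_t|^2\le5K^2\tau^2n .
\end{equation}
Let $h$ be the entropy of a Bernoulli variable with mean $\tau^2$. By subadditivity and concavity, the entropy of $j=(j_t)_{t\le n}$ is at most $hn$. Since $\xi$ is independent of $(A^0,A^1)$,
\begin{equation}\label{Ixi}
\MI(\xi;\cT)\le\MI(\xi;A^0,A^1,j)=\MI(\xi;j\mid A^0,A^1)\le hn .
\end{equation}

{\em Step 3: the information lies in a small subspace.}
Let $\Psi$ be the conditional covariance matrix of $b$ given $\cT$, so that $\tr\Psi\le K^2n$. As $b$ and $\xi$ are independent, $E(b^T\xi)^2=E|b|^2$. By \eqref{ci} and the decomposition of variance,
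\begin{equation}\label{var}
E\big[E(b^T\xi\mid\rho,\xi,\cT)^2\big]=E|b|^2-E\,\xi^T\Psi\xi .
\end{equation}
Obtain $\Psi_1$ from $\Psi$ by replacing the eigenvalues larger than $h^{-1/2}$ by zero. Then $\Psi_1\preceq\Psi$ and $\tr\Psi_1^2\le h^{-1/2}K^2n$. If $\nu$ is standard normal and $x\ge0$, then
$$
\log E\exp\{x(1-\nu^2)\}=x-\tfrac12\log(1+2x)\le x^2 .
$$
Apply Lemma \ref{Std}(c) to the joint law of $(\xi,\cT)$ and the product of its marginals. By \eqref{Ixi}, for every $a>0$,
$$
aE(\tr\Psi_1-\xi^T\Psi_1\xi)\le hn+a^2h^{-1/2}K^2n .
$$
The choice $a=h^{3/4}/K$ gives
\begin{equation}\label{quad}
E\,\xi^T\Psi\xi\ge E\tr\Psi_1-2Kh^{1/4}n .
\end{equation}
Let $\Lambda=\Lambda(\cT)$ be spanned by $E(b\mid\cT)$ and the eigenvectors of $\Psi$ with eigenvalues larger than $h^{-1/2}$. Then
$$
\dim\Lambda\le1+K^2h^{1/2}n,\qquad E\big(|b-P_\Lambda b|^2\mid\cT\big)\le\tr\Psi_1 .
$$
By \eqref{quad}, the expression \eqref{var} is at most $E|P_\Lambda b|^2+2Kh^{1/4}n$. By \eqref{score} and \eqref{close}, $i_u(z)^{1/2}$ exceeds the square root of \eqref{var} by at most $2K\tau\sqrt n$. Recalling \eqref{IB}, we conclude that for any prescribed $\beta>0$, if $\delta$ is small and $n$ is large, then
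\begin{equation}\label{beta}
i_u(z)/n\le E\|P_\Lambda b\|_n^2+\beta,\qquad \dim\Lambda\le\beta n,\qquad \MI(B;\cT)+1\le\beta n .
\end{equation}

{\em Step 4: a non-random weighting.}
We may assume that $i_u(z)/n>\theta$, since otherwise any $v$ will do. Take $\beta\le\theta/4$. As $\|P_\Lambda b\|_n^2\le K^2$, the event
\begin{equation}\label{event}
\|P_\Lambda b\|_n^2\ge i_u(z)/n-\theta/2
\end{equation}
has probability at least $\theta/(4K^2)$. By Lemma \ref{Std}(c) and \eqref{beta}, it has probability at least $\exp(-4K^2\beta n/\theta)$ when $B$ and $\cT$ are drawn independently. So there is a non-random $\Lambda$, of dimension at most $\beta n$, for which \eqref{event} has at least this $\pi$-probability.

The ball $\{\|v\|_n\le K\}$ in this $\Lambda$ has a $(\theta/2)^{1/2}$-net with at most $(1+3K\theta^{-1/2})^{\beta n}$ points. If \eqref{event} holds and $v$ is the point of the net nearest to $P_\Lambda b$, then $\|P_vb\|_n^2\ge i_u(z)/n-\theta$ by \eqref{pyth}. One point of the net therefore has this property with $\pi$-probability at least
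$$
\exp\big\{-\beta n\big[4K^2/\theta+\log(1+3K\theta^{-1/2})\big]\big\}.
$$
This exceeds $e^{-\theta n}$ when $\beta$ is small enough.\epf

Fix a probability density on $\mathbb R^m$ whose square root is smooth and supported in $S(0,1)$. For a ball $\Theta$, let $p_\Theta$ be this density shifted and rescaled to $\Theta$. Write $\Risk_n(\Theta,B)$ for the risk in the linear Gaussian environment with non-random slopes $B$, averaged over the root with respect to $p_\Theta$.

\begin{theorem}\label{LB}
For all $L\ge1$ and $\alpha\in(0,1)$ there are $\delta\in(0,1)$ and $n_0$, depending only on $L$, $\alpha$, $K$ and $m$, with the following property. Let $n\ge n_0$, let $\Theta\subset S(0,1)$ be a ball of radius at least $1/(\delta\sqrt n)$, and let $\cB$ be any set of sequences $(B_t)_{t\le n}$ with $|B_t|\le K$. Suppose that a procedure satisfies, for every $B\in\cB$:
\begin{description}
\item[(L1)] $n^{-1}\sum_{t\le n}E|X_t-z|\le\delta$ for every root $z\in\Theta$;
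\item[(L2)] $\Risk_n(\Theta,B)\preceq L\bI$.
\end{description}
Then there is a list $\cW$ with $\#\cW\le e^{\alpha n}$ such that, for every $B\in\cB$,
$$
V_n(w,B)\preceq(1+\alpha)\Risk_n(\Theta,B)\qquad\mbox{for some }w\in\cW .
$$
\end{theorem}
\pf
The Fisher information matrix of $p_\Theta$ is at most $C\delta^2n\bI$. For any finitely supported $\pi$ on $\cB$ and any unit vector $u$, the van Trees inequality (Lemma \ref{Std}(d)) gives
\begin{equation}\label{vT}
u^T\Big(\sum_B\pi(B)\Risk_n(\Theta,B)\Big)^{-1}u\le\frac1n\int i_u(z)p_\Theta(z)\,dz+C\delta^2 .
\end{equation}
By \eqref{score}, $i_u(z)\le K^2n$. So, for small $\delta$, all the matrices $\Risk_n(\Theta,B)^{-1}$ lie between $L^{-1}\bI$ and $(K^2+1)\bI$. By compactness there is a finite set $\mathcal H$ of matrices between $(2L)^{-1}\bI$ and $(K^2+1)\bI$, depending only on $L,\alpha,K,m$, such that each $B\in\cB$ has an $H\in\mathcal H$ with
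$$
(1+\alpha)^{-1/2}\Risk_n(\Theta,B)^{-1}\preceq H\preceq\Risk_n(\Theta,B)^{-1}.
$$
Let $\cB(H)$ be the set of $B\in\cB$ satisfying these inequalities, and define $\alpha_1$ by $6L\alpha_1=1-(1+\alpha)^{-1/2}$. It suffices to find a list in which every $B\in\cB(H)$ has a $w$ with
\begin{equation}\label{goal}
G_n(w,B)\succeq H-3\alpha_1\bI ,
\end{equation}
because the right hand side is at least $(1+\alpha)^{-1/2}H\succeq(1+\alpha)^{-1}\Risk_n(\Theta,B)^{-1}$.

Choose unit vectors $u_1,\dots,u_k$ so dense in the sphere that the following holds: if a symmetric matrix $A$ has operator norm at most $2K^2+1$ and $u_i^TAu_i\ge-\alpha_1$ for all $i$, then $A\succeq-2\alpha_1\bI$. Next choose $\theta$ with $(2+2K)\theta\le\alpha_1$ and $4k\theta\le\alpha$. Finally take $\delta$ as in Lemma \ref{Key}, decreased if necessary so that $C\delta^2\le\theta$.

Fix $H$ and $u=u_i$. Say that $v$ covers $B$ if $\|P_vBu\|_n^2\ge u^THu-2\theta$. If $\pi$ is supported in $\cB(H)$, the averaged risk in \eqref{vT} is at most $H^{-1}$. Hence $i_u(z)/n\ge u^THu-\theta$ for some $z\in\Theta$. Applying Lemma \ref{Key} with uniform $\pi$, we see that in every non-empty finite subset of $\cB(H)$, a fraction at least $e^{-\theta n}$ is covered by a single $v$.

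Let $F\subset\cB(H)$ be a $\theta$-net of $\cB(H)$ for the norm $\max_t|B_t|$, with $\#F\le(1+2K/\theta)^{m^2n}$. Apply the last observation repeatedly to the uncovered part of $F$. All of $F$ is covered after at most $1+e^{\theta n}\log\#F$ steps, which is at most $e^{2\theta n}$ for large $n$. Passing from $B$ to a nearest point of $F$ changes $\|P_vBu\|_n^2$ by at most $2K\theta$. We thus obtain at most $e^{2\theta n}$ vectors, among which every $B\in\cB(H)$ has a $v$ with $\|P_vBu_i\|_n^2\ge u_i^THu_i-\alpha_1$.

Choose one of these vectors for each $i\le k$, in all possible ways, and take the spans. This gives at most $e^{\alpha n/2}$ subspaces of dimension at most $k$. By the choice of the $u_i$, every $B\in\cB(H)$ has among them a $\Lambda$ such that
$$
\|P_\Lambda Bu\|_n^2\ge u^THu-2\alpha_1\qquad\mbox{for all unit vectors }u .
$$
Let $w^*$ be obtained by projecting the columns of $B$ onto $\Lambda$, so that $w^*u=P_\Lambda Bu$ and $\|w^*\|_n\le K$. The sequences with columns in $\Lambda$ form a space of dimension at most $km$. Its ball of radius $K$ has an $\alpha_1^{1/2}$-net whose size is bounded independently of $n$. By \eqref{pyth}, the point $w$ of this net nearest to $w^*$ satisfies \eqref{goal}. The union of these nets over all $H$ and $\Lambda$ has at most $Ce^{\alpha n/2}\le e^{\alpha n}$ elements for large $n$.\epf

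\subsection{Attainable covariances}

Fix $\mu$ and $t_0$. From now on, $\cB_n$ is an arbitrary set of sequences $(B_t)_{t\le n}$ which satisfy $|B_t|\le K$ and \eqref{mu} up to time $n$. A {\bf profile} assigns a positive definite matrix $\Sigma_n(B)$ to each $B\in\cB_n$, these matrices being bounded uniformly in $n$ and $B$.

\begin{theorem}\label{Char}
For any profile, the following statements are equivalent.
\begin{description}
\item[(A1)] There is a procedure such that, for every regular class,
\begin{equation}\label{att}
\Risk_n\preceq(1+o(1))\,\Sigma_n(B)
\end{equation}
uniformly over the oblivious environments of the class whose first $n$ slopes form a sequence $B\in\cB_n$.
\item[(A2)] There is a procedure such that \eqref{att} holds and $n^{-1}\sum_{t\le n}E|X_t-z^0|\to0$, uniformly over the linear Gaussian environments with $B\in\cB_n$.
\item[(A3)] There are subexponential lists $\cW_n$ and numbers $\alpha_n\to0$ such that, for large $n$ and every $B\in\cB_n$,
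$$
V_n(w,B)\preceq(1+\alpha_n)\Sigma_n(B)\qquad\mbox{for some }w\in\cW_n .
$$
\end{description}
\end{theorem}
A profile with these properties will be called {\bf attainable}.

\medskip
\pf
Continue each $B\in\cB_n$ by setting $B_t=\bar B_n$ for $t>n$. For $n\ge t_0$, the corresponding linear Gaussian environments belong to a single regular class. So (A3) implies (A1) and (A2) by Theorem \ref{AL}.

Assume (A2). For each $\alpha$ and all large $n$, Theorem \ref{LB} with $\Theta=S(0,1)$ gives a list of size at most $e^{\alpha n}$ in which every $B\in\cB_n$ has a $w$ with $V_n(w,B)\preceq(1+\alpha)^2\Sigma_n(B)$. Letting $\alpha$ tend to zero slowly enough with $n$ gives (A3).

Assume (A1). Take $L$ with $2\Sigma_n(B)\preceq L\bI$ for all $n$ and $B$, fix $\alpha$, and let $\delta$ be as in Theorem \ref{LB}. Put $\Theta=S(0,\delta/4)$ and $U=S(0,\delta/2)$. Consider state free $N(0,\bI)$ errors and
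$$
R_t(z)=B_t\big(z^0-\Phi_U(z)\big),\qquad z^0\in\Theta,\quad B\in\cB_n .
$$
These functions are $K$-Lipschitz and affine on $S(z^0,\delta/4)$, and $|z^0-\Phi_U(z)|\ge\delta|z-z^0|/12$ on $D$. Hence these environments belong to a single regular class, and \eqref{att} holds uniformly for them. Observing such an environment at $X_t$ is the same as observing the linear Gaussian environment at $\Phi_U(X_t)$. We thus have a procedure for the linear Gaussian environment which has the same risk, and whose design points are within $\delta$ of the root. Theorem \ref{LB} applies to it, and (A3) follows as before.\epf

\begin{remark}{\rm
{\bf (a)} Statement (A1) places no restriction on the design. Statement (A2) shows that the limitation persists for exactly linear functions, provided that the design approaches the root, as it does in SA. The theorem makes no claim about a procedure which knows the functions to be linear and also keeps a positive fraction of its design points away from the root.

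\noindent{\bf (b)} The lower bound is local: in Theorem \ref{LB} the root may be known in advance to within a large multiple of $n^{-1/2}$. As in the classical theory, Gaussian errors are least favourable among errors with a given covariance.

\noindent{\bf (c)} The results describe statistical limits. The weighted procedure may be very expensive to compute, and no attempt has been made to optimize the remainder terms.
}\end{remark}

\section{Special models and examples}

\subsection{Classical form of the procedure}

For a fixed function, the adaptive procedure of Lai and Robbins (1979) always observes at the current estimate. For changing functions, no procedure of this form has the property of the plain procedure, however its step-sizes and truncations are chosen.

\begin{proposition}
Let $m=1$ and $K\ge2$. No single procedure with $X_t=Z_{t-1}$ for all $t$ satisfies \eqref{lin} with $W_t=1$, uniformly over the linear Gaussian environments with slopes in $\{1,2\}$.
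\end{proposition}
\pf
Suppose that one does, and fix $z^0$. Let $P$ be the law of $(\rho,Y_1,\dots,Y_{2n})$ when all the slopes are $1$. Let $P'$ be its law when the last $n$ slopes are changed to $2$. Under $P$,
\begin{equation}\label{mean}
\Delta_t=t^{-1}(\ve_1+\dots+\ve_t)+o(t^{-1/2})\qquad\mbox{in }L^2 .
\end{equation}
Hence the Kullback--Leibler divergence ${\rm KL}(P\|P')=\frac12\sum_{t=n}^{2n-1}E\Delta_t^2$ is bounded. By Lemma \ref{Std}(c), convergence to zero in $P'$-probability implies the same in $P$-probability. Put
$$
T_1=2n\Delta_{2n}-\sum_{t\le2n}(Y_t+\Delta_{t-1}),\qquad T_2=n\Delta_{2n}-\sum_{t=n}^{2n-1}\Delta_t .
$$
Since $\ve_t=Y_t+B_t\Delta_{t-1}$, \eqref{lin} gives $T_1=o_P(\sqrt n)$ and $T_1+T_2=o_{P'}(\sqrt n)$. Therefore $T_2=o_P(\sqrt n)$. But by \eqref{mean}, $T_2$ is, up to $o_P(\sqrt n)$, a linear combination of the Gaussian errors in which each of $\ve_1,\dots,\ve_n$ has coefficient $\frac12-\sum_{t=n}^{2n-1}t^{-1}\to\frac12-\log2\ne0$. This is a contradiction.\epf

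\subsection{Full adaptation}

By \eqref{GJ}, the best weighting for known slopes gives the profile $\ip BB_n^{-1}$.

\begin{corollary}\label{Full}
The profile $\ip BB_n^{-1}$ is attainable on $\cB_n$ if and only if, for every $r>0$, the set $\cB_n$ can be covered by $e^{o(n)}$ balls of radius $r$ in the norm $\|\cdot\|_n$.
\end{corollary}
\pf
Under the covering condition there are subexponential lists which approximate $\cB_n$ to within $o(1)$ in $\|\cdot\|_n$. By \eqref{GJ}, $G_n(w,B)\succeq\ip BB_n-\|B-w\|_n^2\bI$. Since $\ip BB_n\succeq\bar B_n^T\bar B_n\succeq\mu^2\bI$, (A3) follows.

Conversely, (A3) implies that every $B\in\cB_n$ has a $w\in\cW_n$ with $\|Bu-P_wBu\|_n=o(1)$ for all unit $u$. So $\cB_n$ lies within $o(1)$ of a union of $e^{o(n)}$ balls of radius $K$ in spaces of dimension at most $m^2$. Each of these has an $r/2$-net of bounded size.\epf

\begin{example}{\rm
Suppose that $\sum_{1<t\le n}|B_t-B_{t-1}|\le v_n$ on $\cB_n$. Cut time into blocks of length $l$ and replace each slope by the first slope in its block. The squared error in $\|\cdot\|_n$ is at most $2Klv_n/n$, and the resulting sequences have an $r$-net of size $(1+2K/r)^{m^2\lceil n/l\rceil}$. Since $l$ is arbitrary, full adaptation is possible whenever $v_n=o(n)$.

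This order is sharp. Take $m=1$ and $K\ge2$. If $v_n=cn$ with $c>0$, the bound on the variation is satisfied by all sequences with values in $\{1,2\}$ which are constant on blocks of length $\lceil1/c\rceil$. For small $r$, these have exponentially large covering numbers.
}\end{example}

\subsection{Guarantees which do not depend on the order}

The following corollary gives an exact sense in which the step-size proposed by Sharia and Zhong (2016) is optimal. Note that $V_n(\bI,B)=(\bar B_n^T\bar B_n)^{-1}$ is the covariance which corresponds to \eqref{SZ}.

\begin{corollary}
Suppose that $\cB_n$ and the profile $\Sigma_n$ are invariant under permutations of $B_1,\dots,B_n$. Then $\Sigma_n$ is attainable if and only if $V_n(\bI,B)\preceq(1+o(1))\Sigma_n(B)$ uniformly on $\cB_n$.
\end{corollary}
\pf
The condition is (A3) with $\cW_n=\{\bI\}$, so it is sufficient. Conversely, let $\cW_n$ be as in (A3). For each $n$ choose any element of $\cB_n$, and let $B$ be a uniformly random permutation of it. If $v$ is non-random and $\max_t|v_t|\le1$, then $\ip v{B-\bar B_n}_n$ has mean zero and changes by at most $8K/n$ under a transposition. Azuma's inequality, applied as the permutation is revealed term by term, shows that its norm exceeds $x$ with probability at most $Ce^{-cnx^2}$.

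By a union bound, Lemma \ref{Orth} applies with $B_t^\circ=\bar B_n$. So for some permutation, $G_n(w,B)\preceq\bar B_n^T\bar B_n+o(1)\bI$ for all $w\in\cW_n$. Now (A3) and \eqref{mu} give $V_n(\bI,B)\preceq(1+o(1))\Sigma_n(B)$. Both sides are invariant under permutations, and the elements of $\cB_n$ were chosen arbitrarily, so this holds uniformly.\epf

\subsection{Stationary slopes}

Let $(B_t)_{t\in\mathbb Z}$ be a stationary ergodic process with $|B_t|\le K$ and $u^TB_tu\ge\mu|u|^2$. Its path is drawn before the experiment, and risks are computed given the path. The Pinsker $\sigma$-algebra $\Pi$ of the process consists of the events whose indicators generate, under the shift, a process of zero entropy rate. We use two classical facts (Rokhlin and Sinai (1961); see Glasner (2003), Chapter 18). First, $\Pi$ is shift invariant and every finite valued $\Pi$-measurable variable generates a process of zero entropy rate. Second, $\Pi$ contains the tail $\bigcap_l\sigma(f_t:t\le-l)$ of every process $(f_t)$ generated by a finite valued variable. Put
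$$
B_0^\Pi=E(B_0\mid\Pi),\qquad J=E\,(B_0^\Pi)^TB_0^\Pi\ \succeq\ (EB_0)^TEB_0\ \succeq\ \mu^2\bI .
$$

\begin{corollary}\label{Erg}
{\bf 1.} There are sets $\cB_n$ with $P\{(B_t)_{t\le n}\in\cB_n\}\to1$ on which the constant profile $J^{-1}$ is attainable.

\noindent{\bf 2.} If a constant profile $\Sigma$ is attainable on measurable sets $\cB_n$ whose probabilities do not tend to zero, then $\Sigma\succeq J^{-1}$.
\end{corollary}
\pf
1. Given $r>0$, take a finite valued $\Pi$-measurable matrix $w_0$ with $|w_0-B_0^\Pi|\le r$, and let $w_t$ be its shifts. By the Shannon--McMillan theorem, $(w_1,\dots,w_n)$ belongs to a non-random list of size at most $e^{rn}$ with probability tending to one. By the ergodic theorem, the left hand side of \eqref{GJ} converges to
$$
E\big(w_0^TB_0+B_0^Tw_0-w_0^Tw_0\big)=J-E(B_0^\Pi-w_0)^T(B_0^\Pi-w_0)\succeq J-r^2\bI .
$$
Letting $r\to0$ slowly enough, we obtain (A3) on sets of probability tending to one.

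2. Let $f_t^k$ be obtained by rounding the entries of $B_t$ down to multiples of $2^{-k}$, and let $\Pi_k$ be the tail of $(f_t^k)$. These $\sigma$-algebras are shift invariant and increase to some $\Pi_\infty\subset\Pi$. Put $B_t^\circ=E(B_t\mid\Pi_\infty)$. Given $r>0$, the martingale and reverse martingale convergence theorems allow us to choose $k$, and then $l$, so that
$$
F_t=f_t^k-E(f_t^k\mid f_s^k,\ s\le t-l)\qquad\mbox{satisfies}\qquad E|B_t-B_t^\circ-F_t|\le r .
$$
Along each residue class modulo $l$, the $F_t$ are bounded martingale differences. If $v$ is non-random and $\max_t|v_t|\le1$, Azuma's inequality gives $P(|\ip vF_n|>r)\le Ce^{-cn}$, with $c,C$ independent of $v$ and $n$. Also, the supremum of $|\ip v{B-B^\circ-F}_n|$ over all such $v$ has expectation at most $r$. Since $r$ is arbitrary, a union bound shows that Lemma \ref{Orth} applies.

By the ergodic theorem and Jensen's inequality, $\ip{B^\circ}{B^\circ}_n\to E(B_0^\circ)^TB_0^\circ\preceq J$. So, for the lists in (A3), with probability tending to one we have $G_n(w,B)\preceq J+o(1)\bI$ for all $w\in\cW_n$. This event meets $\cB_n$ for infinitely many $n$, and (A3) gives $\Sigma^{-1}\preceq J$.\epf

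Thus the classical covariance $((EB_0)^TEB_0)^{-1}$, computed from the mean function, is optimal if and only if $E(B_0\mid\Pi)$ is constant. This is the case for slopes driven by a finite irreducible aperiodic Markov chain, however rarely it switches.

\begin{example}{\rm
Let $m=1$ and $B_t=2+\cos2\pi\vartheta_t$, where $(\vartheta_t)$ is stationary with uniform marginals on $[0,1)$. If $\vartheta_{t+1}=\vartheta_t+a$ modulo one, with $a$ irrational, then the process has zero entropy and $J=EB_0^2=9/2$. If $\vartheta_{t+1}=2\vartheta_t$ modulo one, then the process is a factor of a Bernoulli shift, $\Pi$ is trivial and $J=(EB_0)^2=4$. In both cases the slopes have the same marginal law, and their whole future is determined by the single number $\vartheta_0$.
}\end{example}

\section{Appendix}

\begin{lemma}\label{Std}
{\bf (a)} Every subset of a ball of radius $r$ in a $d$-dimensional normed space contains a $\theta$-net of itself with at most $(1+2r/\theta)^d$ points.

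\noindent{\bf (b)} (Hoeffding, Azuma) If $|X|\le a$, then $\log Ee^{\lambda X}\le\lambda EX+\lambda^2a^2/2$. If $d_1,\dots,d_t$ are real martingale differences bounded by $a$, then $P(|\sum_sd_s|\ge x)\le2\exp(-x^2/(2ta^2))$.

\noindent{\bf (c)} (Donsker, Varadhan) $E_Pf\le{\rm KL}(P\|P')+\log E_{P'}e^f$ for $P$-integrable $f$. In particular, $P(A)\log(1/P'(A))\le{\rm KL}(P\|P')+\log2$ for every event $A$.

\noindent{\bf (d)} (van Trees) Let a model be continuously differentiable in quadratic mean, with Fisher information matrix $I(z)$. Let the prior density $p$ have a smooth, compactly supported square root and Fisher information matrix $I_p$. Then every estimator $Z$ of finite Bayes risk satisfies
$$
\int E_z(Z-z)(Z-z)^Tp(z)\,dz\succeq\Big(I_p+\int I(z)p(z)\,dz\Big)^{-1}.
$$
\end{lemma}
\pf These results are standard. See Vershynin (2018) for the volume argument in (a), Cesa-Bianchi and Lugosi (2006) for (b), Boucheron, Lugosi and Massart (2013) for (c), and van Trees (1968) and Gill and Levit (1995) for (d).\epf

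\noindent{\bf Proof of Lemma \ref{Aux}.}
Say that statements indexed by $t$ hold {\em with high probability} if they fail with probability $O(t^{-k})$ for every $k$, uniformly over the class. In that case, with high probability, they also hold at all times $s\ge\sqrt t$ together. By construction,
$$
|\hat R_s(z)|+|\hat R_s'(z)|\le CN_s^{m+4}.
$$

{\em The auxiliary estimator.}
For $|z|\le1$, the support of $\kappa_s(\cdot-z)$ lies in the interior of $D$. Hence
\begin{equation}\label{smooth}
E_{s-1}\hat R_s(z)=\int\kappa_s(x-z)\,[R_s(x)+c_s(x)]\,dx,
\end{equation}
where $c_s$ is the bias caused by projecting the observation onto $S(0,N_s^2)$. The observations have bounded conditional second moments, so $|c_s|\le CN_s^{-2}$. By (R1), \eqref{smooth} is within $C/N_s$ of $R_s(z)$.

By Azuma's inequality and \eqref{tune}, with high probability
$$
\Big|\frac1t\sum_{s\le t}\big(\hat R_s(z)-E_{s-1}\hat R_s(z)\big)\Big|\le t^{-1/4}
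$$
at all points of a $1/t$-net of $S(0,1)$ of polynomial size. The left hand side is $CN_t^{m+4}$-Lipschitz in $z$. Using \eqref{tune} again, we get
$$
\sup_{|z|\le1}\Big|\frac1t\sum_{s\le t}\big(\hat R_s(z)-R_s(z)\big)\Big|\le\frac C{N_t}.
$$
Comparing the values of the minimized function at $\tilde Z_t$ and $z^0$, and using (R3), we obtain $\mu|\tilde Z_t-z^0|\le2C/N_t$. Since $N_t\le2N_{t-1}$, this proves (C1).

{\em The estimated slopes.}
Differentiate \eqref{smooth} at $z=\tilde Z_{s-1}$. The affine part $-B_s(x-z^0)$ of $R_s(x)$ contributes exactly $-B_s$. If (C1) holds at time $s$, then $|x-z^0|\le C/N_s$ on the support of the kernel. Since $\int|\kappa_s'|\le CN_s$, (R2) gives
$$
|E_{s-1}\hat B_s-B_s|\le C\omega(C/N_s)+C/N_s=o(1).
$$
Using the bound $CN_t^{m+4}$ for $s<\sqrt t$, we get $\sum_{s\le t}|E_{s-1}\hat B_s-B_s|=o(t)$ with high probability.

Let $\phi_s$ be predictable linear functionals on matrices, with norms at most $C$. By Azuma's inequality,
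$$
P\Big\{\Big|\sum_{s\le t}\phi_s(\hat B_s-E_{s-1}\hat B_s)\Big|>tN_t^{-1/2}\Big\}\le2\exp(-c\,t\lambda_t).
$$
Recall that $\ell_t=o(t\lambda_t)$ and $t\lambda_t\ge\sqrt t$ for large $t$. Therefore, with high probability,
\begin{equation}\label{avg}
\sum_{s\le t}\phi_s(\hat B_s-B_s)=o(t)
\end{equation}
simultaneously for any $C\exp(\ell_t)$ sequences $(\phi_s)$ specified in advance. In particular,
\begin{equation}\label{Gam}
\Big|\sum_{s<t}W_s^T\hat B_s-\Gamma_t\Big|=o(t).
\end{equation}
For the plain procedure, (C2) follows from \eqref{mu} and \eqref{Gam}, and (C3) is trivial.

{\em The weights.}
The function $g_s(e,\cdot)$ is affine. Its linear part $A\mapsto2(Au)^T(v_s-W_su)$ is predictable and has norm at most $4K$. Also $|g_s(e,\hat B_s)|\le CN_s^{m+4}$. Put
$$
F_s(\lambda)=\frac1\lambda\log\sum_eq_0(e)\exp\Big(\lambda\sum_{i\le s}g_i(e,\hat B_i)\Big),\qquad F_0=0 .
$$
By Jensen's inequality $F_s$ is non-decreasing in $\lambda$, and the sequence $\lambda_s$ is non-increasing. So Lemma \ref{Std}(b) gives
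$$
F_s(\lambda_s)-F_{s-1}(\lambda_{s-1})\le F_s(\lambda_s)-F_{s-1}(\lambda_s)\le\sum_eq_s(e)g_s(e,\hat B_s)+\frac C{N_s}.
$$
Sum over $s\le t$, and bound $F_t(\lambda_t)$ from below by keeping a single $e\in\cV_t$. This yields
$$
\sum_{s\le t}g_s(e,\hat B_s)\le\sum_{s\le t}\sum_{e'}q_s(e')g_s(e',\hat B_s)+\frac{\ell_t}{\lambda_t}+\frac{Ct}{N_t}\qquad(e\in\cV_t).
$$
The last two terms are $o(t)$. By \eqref{avg}, with high probability we may replace $\hat B_s$ by $B_s$ on both sides, for all $e\in\cV_t$, at a cost $o(t)$. Now
$$
g_s(e,B_s)=-2(W_su-v_s)^T(B_s-W_s)u-|W_su-v_s|^2 .
$$
Since $|B_s|\le K$, the first order condition for the minimum in \eqref{W} shows that the $q_s$-average of this expression is non-positive. We conclude that
$$
\|Bu-Wu\|_t^2\le\|Bu-v\|_t^2+o(1)\qquad\mbox{for all }(u,v)\in\cV_t .
$$

Let $w\in\cW_t$, and let $u$ belong to the net of the sphere. The vector $P_wBu$ has norm at most $K$, so it is within $1/t$ of a point of the net associated with $w$. Projecting the terms of that point onto $S(0,K)$ does not increase its distance from $Bu$. Hence
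$$
\|Bu-Wu\|_t^2\le\|Bu\|_t^2-\|P_wBu\|_t^2+o(1).
$$
All these quadratic forms are bounded, so the inequality extends to all unit vectors $u$. In other words,
$$
J_t:=\ip WB_t+\ip BW_t-\ip WW_t\succeq G_t(w,B)-o(1)\bI\qquad(w\in\cW_t).
$$
For $w=\bI$ we have $G_t(w,B)=\bar B_t^T\bar B_t\succeq\mu^2\bI$, so $J_t\succeq\frac12\mu^2\bI$ for large $t$. Therefore $u^T\Gamma_tu\ge\mu^2t/4$ for every unit $u$, and $|\Gamma_t^{-1}|\le C/t$. With \eqref{Gam}, this gives (C2). Finally, by \eqref{GJ},
$$
G_t(w,B)\preceq(1+o(1))J_t\preceq(1+o(1))G_t(W,B),
$$
which is (C3).\epf

\begin{lemma}\label{Orth}
For each $n$, let $B$ and $B^\circ$ be random sequences of $n$ matrices with norms at most $K$. Suppose that $\max_v|\ip v{B-B^\circ}_n|\to0$ in probability whenever $v$ ranges over non-random sets of $e^{o(n)}$ vector sequences with $\max_t|v_t|\le1$. Then, for any subexponential lists,
$$
G_n(w,B)\preceq\ip{B^\circ}{B^\circ}_n+o_P(1)\bI\qquad\mbox{uniformly in }w\in\cW_n .
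$$
\end{lemma}
\pf
For each $w\in\cW_n$, choose a basis of the span of its columns which is orthonormal for $\ip\cdot\cdot_n$. Let $v$ be one of these basis vectors and let $a>0$. Since $\|v\|_n=1$, the terms with $|v_t|>a$ contribute at most $2K/a$ to $|\ip v{B-B^\circ}_n|$. By assumption, the other terms contribute $o_P(1)$, uniformly over the at most $m\,\#\cW_n$ basis vectors. As $a$ is arbitrary, $\|P_w(B-B^\circ)u\|_n=o_P(1)$ uniformly in $w\in\cW_n$ and $|u|=1$. Hence $\|P_wBu\|_n\le\|B^\circ u\|_n+o_P(1)$, and it remains to take squares.\epf

\end{document}
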